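\documentclass[11pt]{article}
\usepackage[left=2.3cm,right=2.3cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sd}{\mathcal S_d}
\newcommand{\Si}{\mathcal S_i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\nnrm}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\title{Short proofs of formulas and bounds for the stability radii of dissipative Hamiltonian differential-algebraic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

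\begin{document}
\maketitle

\begin{abstract}
We give elementary proofs of the results of Benner, Mehrmann, Prajapati and Sharma on robust asymptotic stability of dissipative Hamiltonian differential-algebraic systems. One Lipschitz function yields both the stability characterization and the lower bound for the distance to imaginary eigenvalues under indefinite perturbations. That bound, originally a nested eigenvalue optimization, reduces to a smallest singular value minimized over the frequency. One identity for Householder reflections yields the exact distance formulas. It also replaces the known bounds for the distance to higher index by equalities, where singular pencils count as targets, as in the original proofs. The characterization and the lower bounds for imaginary eigenvalues are not correct as printed. We prove corrected versions and give counterexamples to the printed ones.
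\end{abstract}

\noindent MSC Classification: 93D20, 93D09, 65F15

\section{Introduction}\label{sec:intro}

This paper concerns \emph{dissipative Hamiltonian differential-algebraic equations (dHDAEs)}
\begin{equation}\label{dhdae}
E\dot x=(J-R)x,\qquad E=E^*\ge0,\quad J=-J^*,\quad R=R^*\ge 0,
\end{equation}
with constant $E,J,R\in\C^{n,n}$. We call $T=(E,J,R)$ a \emph{dH triple} and put $P(\lambda)=\lambda E-(J-R)$.

\begin{definition}\label{def:ras}
A dH triple is \emph{robustly asymptotically stable} if $P$ is regular, its index is at most one, and its finite eigenvalues have negative real part.
\end{definition}

Benner, Mehrmann, Prajapati and Sharma \cite{BMPS} ask when this property survives small structure-preserving perturbations, and how large a perturbation must be to destroy it. Their main results are a characterization \cite[Theorem~12]{BMPS} and lower bounds for the distance to imaginary eigenvalues \cite[Theorem~21]{BMPS}. These are complemented by formulas and bounds for the other distances \cite[Theorems~23--25, 28--30]{BMPS}.

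The proof of the characterization in \cite{BMPS} uses two condensed forms from \cite{AAM}. The lower bounds use minimal-norm mapping theorems and the eigenvalue optimization theorem \cite[Theorem~3.2]{BKMS}. The exact formulas for indefinite perturbations use an inertia lemma \cite[Lemma~4.4]{MMS} for definite coefficients, followed by a limit argument for singular ones. We know of no shorter proofs in the literature.

We replace these tools by two observations.
\begin{itemize}
\item The minimum of $(\|Rx\|^2+\|(i\sin\theta\,E-\cos\theta\,J)x\|^2)^{1/2}$ over angles $\theta$ and unit vectors $x$ is a $1$-Lipschitz function of $T$, and it vanishes when stability fails. This leads to the characterization (Theorem~\ref{thm:char}) and to the lower bound for indefinite perturbations (Theorem~\ref{thm:im}). The inner optimization in \cite[Theorem~21]{BMPS} turns out to be always solved at the origin.
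\item If $A\ge0$ and $H$ is the scaled Householder reflection with $Hx=-Ax$, then $A+H$ is a Schur complement of a positive semidefinite matrix. So preserving semidefiniteness costs nothing (Lemma~\ref{lem:map}), and each exact formula follows in a few lines.
\end{itemize}

Two statements of \cite{BMPS} cannot be proved as printed. In Theorem~12 there, the condition on principal submatrices has to be replaced by definiteness of $R$ on $\ker E$. For real coefficients the two conditions agree if the former is imposed in every basis. In Theorem~21 there, a sign must be reversed, a factor $i$ is missing, and the printed form requires $\lambda E-J$ to be regular. Our form does not need this regularity. Like \cite{BMPS}, we obtain only lower bounds for the distance to imaginary eigenvalues when $E$ is perturbed.

Several ingredients are known. The null vector criteria of Lemma~\ref{lem:null} go back to \cite{MMS,MMW18,MMW21}. In \cite{MMW21}, Frobenius norm distances for real pencils are reduced to minimizations over one unit vector, and the role of $\ker E\cap\ker R$ is identified. We follow that plan. The optimal rank-one semidefinite perturbation is from \cite{MMS}. It was applied to the distance to a common null vector in \cite{PS}, and to ordinary differential equations in \cite{BMPS25}. The weight $(1+\omega^2)^{-1/2}$ below is familiar from unstructured stability radii of pencils \cite{BN,MV}. That Hermitian structure does not increase spectral norm backward errors at real eigenvalues is shown in \cite{AA}, and this phenomenon underlies Theorem~\ref{thm:im}(c). Solving Hermitian mapping problems by reflections is classical; see \cite{MMT} for such problems in general. The Schur complement we use is the shorted operator of Krein and of \cite{AT}.

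Section~\ref{sec:prelim} contains the characterization and the mapping lemma. Section~\ref{sec:full} treats perturbations of all three coefficients, and Section~\ref{sec:partial} keeps $E$ fixed. The counterexamples are in Section~\ref{sec:ex}.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms and measure triples by
\[
\nnrm{(E,J,R)}=(\|E\|^2+\|J\|^2+\|R\|^2)^{1/2}.
\]
The columns of $N$ form an orthonormal basis of $\ker E$. An empty matrix counts as invertible and positive definite, $\inf\emptyset=\infty$, and $0/0=0$. For $C\ge0$ we have $C^2\le\|C\|C$, that is,
\begin{equation}\label{psd}
\|Cx\|^2\le\|C\|\,x^*Cx .
\end{equation}
In particular, $x^*Cx=0$ implies $Cx=0$.

\subsection{Null vectors of dH pencils}

We need one textbook fact: $P$ is regular and of index at most one if and only if $N^*(J-R)N$ is invertible; see, e.g., \cite[Lemma~3]{MMW21}. Indeed, both conditions say that $\det P(\lambda)$ has degree $\rank E$.

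\begin{lemma}\label{lem:null}
Let $(E,J,R)$ be a dH triple and let $\omega\in\R$.
\begin{itemize}
\item[(a)] $P$ is singular if and only if $Ex=Jx=Rx=0$ for some unit vector $x$. If $P$ is regular, it has no eigenvalue with positive real part.
\item[(b)] $\det P(i\omega)=0$ if and only if $Rx=0$ and $Jx=i\omega Ex$ for some unit vector $x$.
\item[(c)] $N^*(J-R)N$ is singular if and only if $Ex=Rx=0$ and $Jx\perp\ker E$ for some unit vector $x$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\Re\,(x^*P(\lambda)x)=\Re(\lambda)\,x^*Ex+x^*Rx$. Hence $P(\lambda)x=0$ forces $Rx=0$ if $\Re\lambda\ge0$. If $\Re\lambda>0$, it also forces $Ex=0$, and then $Jx=0$. Likewise, $x\in\ker E$ and $N^*(J-R)x=0$ give $x^*(J-R)x=0$, so $Rx=0$ and $N^*Jx=0$. The converse implications are immediate.
\end{proof}

\subsection{Characterization of robust asymptotic stability}

Define
\begin{equation}\label{beta}
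\beta(T):=\min_{|\theta|\le\pi/2,\ \|x\|=1}
\left\|\begin{bmatrix}Rx\\(i\sin\theta\,E-\cos\theta\,J)x\end{bmatrix}\right\|.
\end{equation}
For fixed $\theta$ and $x$, the norm in \eqref{beta} is a seminorm of $T$. By the Cauchy--Schwarz inequality it is at most $\nnrm{T}$. The triangle inequality therefore gives
\begin{equation}\label{lip}
\beta(T+\Delta)\ge\beta(T)-\nnrm{\Delta}.
\end{equation}

\begin{theorem}\label{thm:char}
For a dH triple $T$ the following are equivalent.
\begin{itemize}
\item[(i)] All dH triples in some neighborhood of $T$ are robustly asymptotically stable.
\item[(ii)] $P$ is regular, $N^*RN>0$, and all finite eigenvalues of $P$ have negative real part.
\item[(iii)] $\beta(T)>0$.
\end{itemize}
In this case every dH triple at distance less than $\beta(T)$ from $T$ is robustly asymptotically stable. Within the set of dH triples, the boundary of the robustly asymptotically stable ones consists exactly of the triples that violate (ii).
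\end{theorem}
\begin{proof}
(ii)$\iff$(iii). We have $\beta(T)=0$ if and only if some unit vector $x\in\ker R$ satisfies $Ex=0$, or $Jx=i\omega Ex$ with $\omega=\tan\theta\in\R$. The first possibility is excluded precisely when $N^*RN>0$. By Lemma~\ref{lem:null}(a,b), the second is excluded precisely when the other two conditions in (ii) hold.

(iii)$\implies$(i). By \eqref{lip}, every dH triple at distance less than $\beta(T)$ satisfies (iii), and hence (ii). Its index is at most one by Lemma~\ref{lem:null}(c).

(i)$\implies$(ii). We only have to exclude a unit vector $x$ with $Ex=Rx=0$. Given one, put $y=Jx$ and $E_\varepsilon=E+\varepsilon yy^*$ with $\varepsilon>0$. Then
\[
E_\varepsilon x=\varepsilon(y^*x)Jx,\qquad y^*x\in i\R,\qquad Jx\perp\ker E_\varepsilon .
\]
So $(E_\varepsilon,J,R)$ falls under Lemma~\ref{lem:null}(b) if $y^*x\ne0$, and under Lemma~\ref{lem:null}(c) if $y^*x=0$. For small $\varepsilon$ this contradicts (i).

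Finally, $\beta(E,J,R+\varepsilon I)\ge\varepsilon$ for every dH triple. Thus the robustly asymptotically stable triples are dense, and their boundary is the complement of their interior.
\end{proof}

\begin{remark}\label{rem:b}
In place of $N^*RN>0$, \cite[Theorem~12]{BMPS} has the condition
\begin{itemize}
\item[(B)] the index is at most one and all principal submatrices of $N^*(J-R)N$ are invertible.
\end{itemize}
As noted in \cite[Remark~13]{BMPS}, $N^*RN>0$ implies (B), in any basis of $\ker E$, since these submatrices then have negative definite Hermitian part. Hence every triple that violates a condition of \cite[Theorem~12]{BMPS} lies on the boundary, as asserted there.

Condition (B) depends on the basis. Imposed for all bases, it says that $x^*(J-R)x\neq0$ for all nonzero $x\in\ker E$. Indeed, any such $x$ can be a basis vector, and a null vector of a principal submatrix yields an $x$ with $x^*(J-R)x=0$. For real triples this is equivalent to $N^*RN>0$, because $\ker E\cap\ker R$ has a real basis and $x^*Jx=0$ for real $x$. So in this reading Theorem~\ref{thm:char} holds for real triples with (B) in place of $N^*RN>0$. For complex triples it does not; see Example~\ref{ex:char}. There, by \eqref{hiSi} below, (B) holds for all bases exactly when all nearby dH triples are regular and of index at most one.
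\end{remark}

\subsection{Perturbation sets and distances}

\begin{definition}\label{def:dist}
For a dH triple $T$, let $\Si$ be the set of $\Delta=(\Delta_E,\Delta_J,\Delta_R)$ for which $T+\Delta$ is a dH triple. Let $\Sd$ be the subset with $\Delta_E\le0$ and $\Delta_R\le0$. For $\mathbb S\in\{\Sd,\Si\}$, the distances $d_{sing}^{\mathbb S}(E,J,R)$, $d_{im}^{\mathbb S}(E,J,R)$ and $d_{hi}^{\mathbb S}(E,J,R)$ are the infima of $\nnrm\Delta$ over those $\Delta\in\mathbb S$ for which the pencil of $T+\Delta$, respectively,
\begin{itemize}
\item[(a)] is singular,
\item[(b)] has zero determinant at some point of $i\R$,
\item[(c)] is singular or has index greater than one.
\end{itemize}
When $\Delta_E=0$ is required, we write $(J,R)$ in place of $(E,J,R)$.
\end{definition}

The three targets are those of Lemma~\ref{lem:null}. Singular pencils are included in (b) and (c). This is the convention used in the proofs of \cite{BMPS}; see Lemma~20 and the proofs of Theorems~25 and~30 there.

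\subsection{A mapping lemma}

For $A\ge0$ and a unit vector $x$, put
\[
c_d(A,x):=\frac{\|Ax\|^2}{x^*Ax},\qquad c_i(A,x):=\|Ax\|.
\]
We write $c$ for $c_d$ if $\mathbb S=\Sd$, and for $c_i$ if $\mathbb S=\Si$.

\begin{lemma}\label{lem:map}
Let $\|x\|=1$ and $A\ge0$.
\begin{itemize}
\item[(a)] If $x^*z\in i\R$, the least norm of a skew-Hermitian $S$ with $Sx=z$ is $\|z\|$.
\item[(b)] The least norm of a Hermitian $D$ with $A+D\ge0$ and $(A+D)x=0$ is $c_i(A,x)$.
\item[(c)] If also $D\le0$ is required, the least norm is $c_d(A,x)$. It is attained with $\ker(A+D)=\ker A+\C x$.
\end{itemize}
\end{lemma}
\begin{proof}
The lower bounds are clear in (a) and (b). In (c), apply \eqref{psd} to $C=-D$.

If $x^*y$ is real, put $r=\|y\|$ and $w=y+rx$. Then $w^*w=2r\,x^*w$, so the scaled reflection
\begin{equation}\label{house}
H:=r\Big(I-2\frac{ww^*}{w^*w}\Big)=rI-\frac{ww^*}{x^*w}\qquad(H:=rI\text{ if }w=0)
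\end{equation}
is Hermitian with $\|H\|=r$ and $Hx=-y$. Taking $y=iz$ and $S=iH$ proves (a).

In (b) and (c) we may assume $Ax\ne0$, since otherwise $D=0$ works. For $B\ge0$ with $Bx\neq0$, the matrix
\[
B_x:=B-\frac{Bxx^*B}{x^*Bx}
\]
is positive semidefinite by the Cauchy--Schwarz inequality. Its kernel is $\ker B+\C x$, because $B_xv=B(v-\alpha x)$ with $\alpha=x^*Bv/x^*Bx$. For (c), take $D=A_x-A$. For (b), take $D=H$ with $y=Ax$. Then $w=(A+rI)x$, and \eqref{house} reads
\[
A+H=(A+rI)_x\ge0. \qedhere
\]
\end{proof}

We now apply these tools to the distances. None of the results below requires $T$ to be stable.

\section{Distances when all coefficients are perturbed}\label{sec:full}

\subsection{Distance to purely imaginary eigenvalues}

We first recall the quantities in \cite[Theorem~21]{BMPS}. For $\omega\in\R$, let $L=[\,I\ \ {-i\omega I}\,]$ and
\begin{equation}\label{mud}
\mu_d(\omega):=\inf\left\{\Big(\frac{\|Rx\|^2}{x^*Rx}\Big)^2+\frac{\|v_J\|^2}{\|x\|^2}+\Big(\frac{\|v_E\|^2}{x^*v_E}\Big)^2\right\},
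\end{equation}
where the infimum is over $x\neq0$ and $u=\left[\begin{smallmatrix}v_J\\v_E\end{smallmatrix}\right]\in\C^{2n}$ with
\begin{equation}\label{constr}
(i\omega E-J)x=Lu,\qquad v_J^*x\in i\R,\qquad x^*v_E<0 .
\end{equation}
Let $\Lambda=\{\omega\in\R:\det(i\omega E-J)=0\}$. For $\omega\notin\Lambda$ put $M=(i\omega E-J)^{-1}$, so that the first constraint becomes $x=MLu$, as in \cite{BMPS}. For such $\omega$ also put
\[
G_1=L^*M^*R^2ML+I,\quad G_2=L^*M^*ML,\quad
\tilde H_1=i\begin{bmatrix}0&-M^*\\M&0\end{bmatrix},\quad
\tilde H_2=\begin{bmatrix}0&-i\omega M\\ i\omega M^*&0\end{bmatrix},
\]
as well as $G=G_1^{-1/2}G_2G_1^{-1/2}$, $H_j=G_1^{-1/2}\tilde H_jG_1^{-1/2}$ and
\[
\mu_i(\omega):=\Big(\min_{t_1,t_2\in\R}\lambda_{\max}(G+t_1H_1+t_2H_2)\Big)^{-1}.
\]
We compare $\mu_i$ with a simpler function, defined for all $\omega\in\R$:
\[
b(\omega):=\sigma_{\min}\left(\begin{bmatrix}R\\(i\omega E-J)/\sqrt{1+\omega^2}\end{bmatrix}\right).
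\]

\begin{theorem}\label{thm:im}
Let $T=(E,J,R)$ be a dH triple and let $\mathcal D$ be a dense subset of $\R$. Then
\begin{itemize}
\item[(a)] $d_{im}^{\Sd}(E,J,R)^2\ge\inf_{\omega\in\mathcal D}\mu_d(\omega)$;
\item[(b)] $d_{im}^{\Si}(E,J,R)\ge\beta(T)=\inf_{\omega\in\mathcal D}b(\omega)$;
\item[(c)] $\mu_i(\omega)=b(\omega)^2$ for all $\omega\notin\Lambda$, and the minimum in $\mu_i(\omega)$ is attained at $t_1=t_2=0$.
\end{itemize}
In particular, if $\lambda E-J$ is regular, then $\Lambda$ is finite and
\begin{equation}\label{orig}
d_{im}^{\Sd}(E,J,R)^2\ge\inf_{\omega\in\R\setminus\Lambda}\mu_d(\omega),\qquad
d_{im}^{\Si}(E,J,R)^2\ge\inf_{\omega\in\R\setminus\Lambda}\mu_i(\omega).
\end{equation}
\end{theorem}
\begin{proof}
(a) Let $\Delta\in\Sd$ make the determinant vanish at $i\omega_0$. Let $x$ be the unit vector given by Lemma~\ref{lem:null}(b) for $T+\Delta$. For $\varepsilon>0$ and $\omega\in\mathcal D$, the vectors
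\[
v_E=(\Delta_E-\varepsilon I)x,\qquad v_J=\big(i\omega(E+\Delta_E-\varepsilon I)-J\big)x
\]
satisfy \eqref{constr}. Since $Rx=-\Delta_Rx$, inequality \eqref{psd} for $-\Delta_R$ and for $\varepsilon I-\Delta_E$ gives
\[
\mu_d(\omega)\le\|\Delta_R\|^2+\|v_J\|^2+(\|\Delta_E\|+\varepsilon)^2 .
\]
As $\varepsilon\to0$ and $\omega\to\omega_0$, we have $v_J\to\Delta_Jx$. Hence $\inf_{\mathcal D}\mu_d\le\nnrm\Delta^2$.

(b) The inequality is contained in Theorem~\ref{thm:char}. The equality follows from $\omega=\tan\theta$ and continuity in $\theta$.

(c) Write $K=i\omega E-J$. As $K$ is invertible, $b(\omega)>0$. For $u\ne0$ and $x=MLu$, the Rayleigh quotient of $G+t_1H_1+t_2H_2$ at $G_1^{1/2}u$ is
\[
\frac{\|x\|^2+u^*(t_1\tilde H_1+t_2\tilde H_2)u}{\|Rx\|^2+\|u\|^2}.
\]
From $Lu=Kx$ and $LL^*=(1+\omega^2)I$ we get $\|u\|^2\ge\|Kx\|^2/(1+\omega^2)$. So for $t_1=t_2=0$ the quotient is at most $b(\omega)^{-2}$. Equality holds for $u=L^*Kx/(1+\omega^2)$, where $x$ is a right singular vector belonging to $b(\omega)$. For this $u$ the quotient does not depend on $t_1,t_2$, because $M^*=-M$ and
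\[
L\tilde H_1L^*=\omega(M+M^*)=0,\qquad L\tilde H_2L^*=\omega^2(M+M^*)=0 .
\]
Thus $\lambda_{\max}(G+t_1H_1+t_2H_2)\ge b(\omega)^{-2}=\lambda_{\max}(G)$ for all $t_1,t_2$.
\end{proof}

\begin{remark}\label{rem:im}
The bounds in \cite[Theorem~21]{BMPS} are the minima of the right-hand sides of \eqref{orig} and a further term. That term is the infimum of $c(R,x)^2$ over the unit eigenvectors of $(E,J)$. So \eqref{orig} implies those bounds, and the further term can be dropped.

We have corrected two misprints. The factor $i$ in $\tilde H_1$ is absent in \cite{BMPS}, and without it $H_1$ is skew-Hermitian. The last constraint in \eqref{constr} is printed there as $x^*v_E>0$, although $v_E$ stands for $\Delta_Ex$ with $\Delta_E\le0$. Example~\ref{ex:sign} shows that this sign matters. If $\lambda E-J$ is singular, the printed bounds can fail (Example~\ref{ex:sing}), while (a) and (b) still apply with $\mathcal D=\R$.
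\end{remark}

\subsection{Distance to singularity}

\begin{theorem}\label{thm:sing}
For every dH triple and $\mathbb S\in\{\Sd,\Si\}$,
\[
d_{sing}^{\mathbb S}(E,J,R)^2=\inf_{\|x\|=1}\big\{c(E,x)^2+\|Jx\|^2+c(R,x)^2\big\}.
\]
In particular, $d_{sing}^{\Si}(E,J,R)^2=\lambda_{\min}(E^2-J^2+R^2)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:null}(a), the perturbed pencil is singular if and only if its three coefficients annihilate a common unit vector $x$. For fixed $x$ these are three independent problems, and Lemma~\ref{lem:map} solves each of them.
\end{proof}

For $\Si$ this is \cite[Theorem~24]{BMPS}. The lower bounds in Lemma~\ref{lem:map}(a,b) use no structure, so the value also equals the unstructured distance to a common null vector from \cite{PS}. For $\Sd$, separating the cases $Ex=0$, $Rx=0$ and the remaining one gives the formula of \cite{PS} quoted in \cite[Theorem~23]{BMPS}.

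\subsection{Distance to higher index}

Let $V_x=\ker E+\C x$ if $\mathbb S=\Sd$, and $V_x=\C x$ if $\mathbb S=\Si$. Let $\Pi_x$ be the orthogonal projector onto $V_x$.

\begin{theorem}\label{thm:hi}
For every dH triple and $\mathbb S\in\{\Sd,\Si\}$, the distance to a pencil that is singular or of index greater than one satisfies
\[
d_{hi}^{\mathbb S}(E,J,R)^2=\inf_{\|x\|=1}\big\{c(E,x)^2+\|\Pi_xJx\|^2+c(R,x)^2\big\}.
\]
In particular,
\begin{equation}\label{hiSi}
d_{hi}^{\Si}(E,J,R)^2=\min_{\|x\|=1}\big\{\|Ex\|^2+|x^*Jx|^2+\|Rx\|^2\big\}.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:null}(c), the target is reached if and only if some unit vector $x$ satisfies
\begin{equation}\label{hicond}
(E+\Delta_E)x=(R+\Delta_R)x=0,\qquad (J+\Delta_J)x\perp\ker(E+\Delta_E).
\end{equation}
Then $V_x\subseteq\ker(E+\Delta_E)$, where for $\Sd$ we use $0\le E+\Delta_E\le E$. Hence $\Pi_x\Delta_Jx=-\Pi_xJx$, and Lemma~\ref{lem:map} gives ``$\ge$''.

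Conversely, fix $x$. Take the minimal $\Delta_E$ and $\Delta_R$ from Lemma~\ref{lem:map}, and a minimal $\Delta_J$ with $\Delta_Jx=-\Pi_xJx$. The latter exists because $x^*\Pi_xJx=x^*Jx\in i\R$. Then $(J+\Delta_J)x\perp V_x$. For $\Sd$ we have $\ker(E+\Delta_E)=V_x$, so \eqref{hicond} holds. For $\Si$ the same is true after adding $\varepsilon(I-xx^*)$ to $\Delta_E$, with $\varepsilon>0$ arbitrarily small.
\end{proof}

The upper bounds of \cite[Theorem~25]{BMPS} are recovered in the next section, where $E$ is fixed.

\section{Distances when $E$ is fixed}\label{sec:partial}

\begin{theorem}\label{thm:partial}
For every dH triple and $\mathbb S\in\{\Sd,\Si\}$, the distances of Definition~\ref{def:dist} satisfy
\begin{align}
d_{im}^{\mathbb S}(J,R)^2&=\inf_{\omega\in\R,\ \|x\|=1}\big\{\|(i\omega E-J)x\|^2+c(R,x)^2\big\},\label{p1}\\
d_{sing}^{\mathbb S}(J,R)^2&=\inf_{x\in\ker E,\ \|x\|=1}\big\{\|Jx\|^2+c(R,x)^2\big\},\label{p2}\\
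d_{hi}^{\mathbb S}(J,R)^2&=\inf_{x\in\ker E,\ \|x\|=1}\big\{\|N^*Jx\|^2+c(R,x)^2\big\}.\label{p3}
\end{align}
In particular, with $E$ singular in the second formula,
\[
d_{im}^{\Si}(J,R)=\inf_{\omega\in\R}\sigma_{\min}\left(\begin{bmatrix}R\\ i\omega E-J\end{bmatrix}\right),\qquad
d_{sing}^{\Si}(J,R)^2=\lambda_{\min}\big(N^*(R^2-J^2)N\big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:null}, each target is reached if and only if, for some $x$ (and $\omega$) in the stated range, $(R+\Delta_R)x=0$ and, respectively,
\[
\Delta_Jx=(i\omega E-J)x,\qquad \Delta_Jx=-Jx,\qquad NN^*\Delta_Jx=-NN^*Jx .
\]
In each case the right-hand side $z$ satisfies $x^*z\in i\R$. The equation forces $\|\Delta_J\|\ge\|z\|$, and it holds whenever $\Delta_Jx=z$. Now apply Lemma~\ref{lem:map}.
\end{proof}

Formulas \eqref{p1} and \eqref{p2} are \cite[Theorems~28 and~29]{BMPS}. To recover the bounds for the index, let $W$ have orthonormal columns and put
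\[
\rho(W):=\inf_{\|y\|=1}\big\{\|W^*JWy\|^2+c(W^*RW,y)^2\big\}.
\]
For $\Si$ this is the squared smallest singular value of $\left[\begin{smallmatrix}W^*RW\\W^*JW\end{smallmatrix}\right]$. (The square is missing in the statement of \cite[Theorem~30]{BMPS}.) Call $W$ \emph{admissible} if the infimum is attained at some $y$, and some $(0,0,\Delta_R)\in\mathbb S$ satisfies
\[
W^*(R+\Delta_R)Wy=0,\qquad \|\Delta_R\|=c(W^*RW,y).
\]
The side conditions in \cite[Theorems~25 and~30]{BMPS} require this of one particular $\Delta_R$.

\begin{corollary}\label{cor:hi}
Let $(E,J,R)$ be a dH triple and $\mathbb S\in\{\Sd,\Si\}$.
\begin{itemize}
\item[(a)] $d_{hi}^{\mathbb S}(J,R)^2\ge\rho(N)$, with equality if $N$ is admissible.
\item[(b)] Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $E$. Let $E_k$ arise from $E$ by replacing the last $k\ge1$ of them by zero, and let $N_k$ be an orthonormal basis matrix of $\ker E_k$. If $N_k$ is admissible, then $d_{hi}^{\mathbb S}(E,J,R)^2\le\lambda_{n-k+1}^2+\rho(N_k)$.
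\end{itemize}
\end{corollary}
\begin{proof}
For $x=Ny$ we have $\|Rx\|\ge\|N^*RNy\|$, so $c(R,x)\ge c(N^*RN,y)$. If $y$ and $\Delta_R$ show that $N$ is admissible, then $x^*(R+\Delta_R)x=0$. Hence $(R+\Delta_R)x=0$, and Lemma~\ref{lem:map} gives $c(R,x)\le c(N^*RN,y)$. So (a) follows from \eqref{p3}. For (b), apply (a) to $(E_k,J,R)$, and note that $0\le E_k\le E$ and $\|E-E_k\|=\lambda_{n-k+1}$.
\end{proof}

It remains to justify the corrections made in Theorems~\ref{thm:char} and~\ref{thm:im}.

\section{Examples}\label{sec:ex}

Throughout this section, $J_0=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

\begin{example}\label{ex:char}
The triple $(0,J_0,0)$ satisfies Definition~\ref{def:ras} but violates (B) for $N=I$. So \cite[Theorem~12]{BMPS} has to be read as a description of the interior of the stable set, as its proof and its statement about the boundary suggest. However, the scalar triple $(0,i,0)$ is regular, has no finite eigenvalues, and satisfies (B) in every basis, while $(\varepsilon,i,0)$ has the eigenvalue $i/\varepsilon$. Thus (B) cannot replace $N^*RN>0$ for complex triples.
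\end{example}

\begin{example}\label{ex:sing}
Let $E=\diag(1,1,0)$, $J=\diag(\varepsilon J_0,0)$ and $R=\diag(0,1,1)$ with $0<\varepsilon<1/2$. Then $\det P(\lambda)=\lambda^2+\lambda+\varepsilon^2$, and the triple satisfies Theorem~\ref{thm:char}(ii). Here $\Lambda=\R$, so the bounds of \cite[Theorem~21]{BMPS} reduce to the further term described in Remark~\ref{rem:im}. Every null vector of $E$ or of some $\lambda E-J$ has $|x_1|=|x_2|$, so that term is at least $1/2$. But $\Delta_J=-J$ creates the eigenvalue $0$, so both squared distances are at most $\varepsilon^2<1/2$.
\end{example}

\begin{example}\label{ex:sign}
Let $E=I$, $J=3J_0$ and $R=\diag(0,3)$, so that $\det P(\lambda)=\lambda^2+3\lambda+9$. For $\eta>0$ put $\Delta_J=i\eta I$, $y=(J+\Delta_J)e_1$, $\Delta_E=yy^*/\|y\|^2-I$ and $\Delta_R=0$. This perturbation lies in $\Sd$ and makes $e_1$ an eigenvector for the eigenvalue $i\|y\|^2/\eta$. Letting $\eta\to0$ gives $d_{im}^{\Sd}(E,J,R)^2\le1$.

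Now impose $x^*v_E>0$ in \eqref{constr}. The first term of \eqref{mud} equals $9$ unless $x\in\C e_1$. In particular, it equals $9$ on the eigenvectors of $(E,J)$. If $x\in\C e_1$, scale so that $x=e_1$. Then
\[
v_E=(p,q)^T\ \text{ with } p>0,\qquad v_J=\big(i\omega(1+p),\ 3+i\omega q\big)^T .
\]
A value of at most $2$ in \eqref{mud} would require $|\omega|\le\sqrt2$ and $2|q|\le(p^2+|q|^2)/p\le\sqrt2$. Then $|\omega q|\le1$ and $\|v_J\|^2\ge4$, a contradiction. So with the printed sign the lower bound would be at least $2$, which exceeds the squared distance.
\end{example}

\section{Conclusions}

The characterization of robust asymptotic stability and the distance results of \cite{BMPS}, corrected where necessary, follow from null vector criteria, the Cauchy--Schwarz inequality and a Householder reflection. The same arguments remove the inner optimization from the bound for $d_{im}^{\Si}(E,J,R)$ and give exact variational formulas for $d_{hi}^{\mathbb S}$. We have not determined when the lower bounds of Theorem~\ref{thm:im} are attained, and we have not treated perturbations that are restricted to be real.

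\begin{thebibliography}{99}\small

\bibitem{AAM} F.~Achleitner, A.~Arnold, and V.~Mehrmann. Hypocoercivity and controllability in linear semi-dissipative Hamiltonian ordinary differential equations and differential-algebraic equations. \emph{ZAMM Z. Angew. Math. Mech.}, 103:e202100171, 2023.

\bibitem{AA} B.~Adhikari and R.~Alam. On backward errors of structured polynomial eigenproblems solved by structure preserving linearizations. \emph{Linear Algebra Appl.}, 434:1989--2017, 2011.

\bibitem{AT} W.~N. Anderson, Jr. and G.~E. Trapp. Shorted operators II. \emph{SIAM J. Appl. Math.}, 28:60--71, 1975.

\bibitem{BMPS25} P.~Benner, V.~Mehrmann, A.~Prajapati, and P.~Sharma. Computation of structured stability radii for dissipative-Hamiltonian systems. arXiv:2511.14935, 2025.

\bibitem{BMPS} P.~Benner, V.~Mehrmann, A.~Prajapati, and P.~Sharma. Characterization of stability radii for robustly asymptotically stable dissipative Hamiltonian differential-algebraic systems. arXiv:2605.13891, 2026.

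\bibitem{BKMS} S.~Bora, M.~Karow, C.~Mehl, and P.~Sharma. Structured eigenvalue backward errors of matrix pencils and polynomials with Hermitian and related structures. \emph{SIAM J. Matrix Anal. Appl.}, 35:453--475, 2014.

\bibitem{BN} R.~Byers and N.~K. Nichols. On the stability radius of a generalized state-space system. \emph{Linear Algebra Appl.}, 188/189:113--134, 1993.

\bibitem{MMT} D.~S. Mackey, N.~Mackey, and F.~Tisseur. Structured mapping problems for matrices associated with scalar products. Part I: Lie and Jordan algebras. \emph{SIAM J. Matrix Anal. Appl.}, 29:1389--1410, 2008.

\bibitem{MMS} C.~Mehl, V.~Mehrmann, and P.~Sharma. Stability radii for linear Hamiltonian systems with dissipation under structure-preserving perturbations. \emph{SIAM J. Matrix Anal. Appl.}, 37:1625--1654, 2016.

\bibitem{MMW18} C.~Mehl, V.~Mehrmann, and M.~Wojtylak. Linear algebra properties of dissipative Hamiltonian descriptor systems. \emph{SIAM J. Matrix Anal. Appl.}, 39:1489--1519, 2018.

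\bibitem{MMW21} C.~Mehl, V.~Mehrmann, and M.~Wojtylak. Distance problems for dissipative Hamiltonian systems and related matrix polynomials. \emph{Linear Algebra Appl.}, 623:335--366, 2021. Numbering as in arXiv:2001.08902.

\bibitem{MV} V.~Mehrmann and P.~Van Dooren. Structured backward errors for eigenvalues of linear port-Hamiltonian descriptor systems. arXiv:2005.04744, 2020.

\bibitem{PS} A.~Prajapati and P.~Sharma. Estimation to structured distances to singularity for matrix pencils with symmetry structures: A linear algebra-based approach. arXiv:2105.13656, 2021.

\end{thebibliography}
\end{document}
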